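\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact Flow Representation Properties of Narrow Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A narrow neural ordinary differential equation (NODE) has as many neurons as state variables. By switching its weights, it can approximate the flow of a shallow NODE of any width, with an error that decays as the number of switches grows. We show that for the ReLU activation the error can be made zero with finitely many switches. The flow map of every shallow ReLU NODE on $\Rd$, however wide, is reproduced exactly, at every initial condition, by a narrow NODE on $\R^{C_0d}$, where $C_0$ is an absolute constant. For generic weights and bounded sets of initial conditions, $2d$ neurons suffice without any added state, and we estimate the number of switches. Finally, for $d\ge2$ we show that $d$ neurons generically do not suffice. Thus the narrow NODE on $\Rd$ cannot be exact, while a NODE of twice its width can.
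\end{abstract}

\section{Introduction}

Consider the narrow neural ODE
\begin{equation}
\label{eq:narrow}
\dot x(t)=A(t)\Sigma(W(t)x+b(t)),\qquad x(t)\in\R^D,
\end{equation}
where the weights $A(t),W(t)\in\R^{D\times D}$ and $b(t)\in\R^D$ are piecewise constant, and $\Sigma$ applies an activation function $\sigma$ to each coordinate. We ask whether its time-one map can be {\it equal} to the time-$T$ map $\Phi_T$ of a wide NODE
\begin{equation}
\label{eq:wide}
\dot x(t)=V(x):=\sum_{i=1}^m A_i\Sigma(W_ix+b_i),\qquad x(t)\in\Rd,
\end{equation}
where $A_i,W_i\in\R^{d\times d}$ and $b_i\in\Rd$. If $D>d$, the added coordinates must start and end at zero. Equality is trivial for $D=md$. The question is whether $D$ can be independent of $m$.

The approximate version of this question is well studied. Universal approximation by \eqref{eq:narrow} is proved in \cite{tabuada,ruiz}, and bounds on the number of switches needed to approximate a diffeomorphism in $L^p$ are given in \cite{geshkovski}. Our starting point is the note of Elamvazhuthi \cite{elamvazhuthi}, who takes $D=d$ and shows that cycling $N$ times through the $m$ summands of \eqref{eq:wide} gives a uniform error of order $1/N$. For smooth vector fields, splitting methods of higher order converge faster \cite{blanes}, and for linear unitary flows a number of factors polylogarithmic in the accuracy has recently been obtained \cite{murota}. In all these bounds the number of switches tends to infinity as the error tends to zero.

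Exact results are available for different problems. Finitely many points can be steered exactly to their targets \cite{ruiz,alvarez,liverani}. Diffeomorphisms isotopic to the identity can be reached exactly if the controls are arbitrary smooth functions of the state \cite{agrachev}. Wide feedforward ReLU networks can be rewritten exactly as deep narrow ones \cite{vardi,stier}, by evaluating neurons one after another. That argument does not apply to \eqref{eq:wide}, where every neuron continuously changes the input of every other one.

In this paper we answer the question for the ReLU activation.
\begin{itemize}
\item For all weights, $\Phi_T$ is represented exactly on the whole of $\Rd$ by \eqref{eq:narrow} with $D=C_0d$, where $C_0$ is an absolute constant. The number of switches grows at most linearly in $T$ (Theorem \ref{thm:all}).
\item For generic weights and on compact sets, $2d$ neurons acting on $\Rd$ suffice. In particular one can take $D=2d$ (Theorem \ref{thm:two}).
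\item For $d,m\ge2$ and generic weights and horizons, $D=d$ is impossible (Theorem \ref{thm:no}).
\end{itemize}
In the notation of \eqref{eq:wide}, the last two results say that two switched summands generically replace any number of summands, and that one does not. The equalities concern flow maps, and we do not claim that the trajectories agree at intermediate times. The number of switches in the first result is very large, and we make no attempt to optimize it.

The intuition behind the proofs is as follows. A trajectory of \eqref{eq:wide} consists of arcs of affine flows, and only boundedly many arcs occur in a short time. One would like to compute the arcs one at a time. The difficulty is that the crossing times between them are not Lipschitz functions of the initial condition, while all flow maps of \eqref{eq:narrow} are Lipschitz. We pass from one arc to the next without computing a crossing time. This gives a candidate for the flow map for each possible sequence of arcs. Gr\"onwall's lemma attaches to each candidate an error bound that a narrow NODE can evaluate and that vanishes for the correct candidate, so a minimum over the candidates recovers the flow. The second result holds because a generic network has only $2d$ neurons locally, and exact representability turns out to be a local property. For the third, a crossing time of the wide NODE solves an equation with $d+1$ exponential terms, while those of the narrow NODE solve equations with $d$ terms. A transcendence theorem of Ax \cite{ax} shows that the former cannot be reduced to the latter.

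\section{Analysis}

The following assumption holds throughout.

\begin{assumption}
The activation function is $\sigma(s)=s_+:=\max(s,0)$.
\end{assumption}

We write $|x|$ for the Euclidean norm and $B_r(c)$ for the closed ball of radius $r$ around $c$, with $B_r=B_r(0)$. A {\it neuron} is a vector field $a\,\ell(x)_+$, where $a$ is a vector and $\ell$ is an affine function. If $\ell$ is not constant, $\{\ell=0\}$ is the {\it hyperplane} of the neuron. We denote by $\cG_k(\R^D)$ the set of finite compositions of flow maps of autonomous fields on $\R^D$ with at most $k$ neurons. This is a group. After rescaling $A(t)$, the time-one maps of \eqref{eq:narrow} are exactly the elements of $\cG_D(\R^D)$, and a composition of $N$ factors requires $N-1$ switches. Since $s=s_+-(-s)_+$, a linear term costs two neurons per coordinate.

We begin by describing a typical trajectory. Let $V$ be the sum of an affine field and finitely many neurons on $\R^n$, let $\Phi_t$ be its flow, and let $Y$ be the union of the hyperplanes. Given $T>0$, a point $x$ is {\it regular} if $x,\Phi_T(x)\notin Y$ and, during $[0,T]$, its trajectory meets only one hyperplane at a time and does so transversally.

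\begin{lemma}
\label{lem:regular}
The regular points form a dense open set. Near a regular point, the crossing times $\tau_1<\dots<\tau_{r-1}$ are analytic functions, and
\begin{equation}
\label{eq:jac}
\log\det D\Phi_T=\sum_{k=1}^r(\tau_k-\tau_{k-1})\operatorname{tr}M_k,
\end{equation}
where $\tau_0=0$, $\tau_r=T$, and $M_k$ is the value of $DV$ on the $k$-th arc.
\end{lemma}

\begin{proof}
On each open facet of the hyperplane arrangement, the normal component of $V$ is affine. Either its zero set has dimension at most $n-2$, or it vanishes identically. In the second case, by uniqueness, a trajectory can enter the facet only through its relative boundary. Hence there is a finite union $Y'$ of affine subspaces of dimension at most $n-2$ such that every point outside
\[
Y\cup\Phi_{-T}(Y)\cup\bigcup_{0\le t\le T}\Phi_{-t}(Y')
\]
is regular. This set is null because the flow is locally Lipschitz. Transversal crossings are isolated, and the implicit function theorem gives openness and analyticity. When we differentiate the composition of the affine flows, the terms containing $\nabla\tau_k$ cancel because $V$ is continuous. What remains is the product of the matrices $e^{(\tau_k-\tau_{k-1})M_k}$.
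\end{proof}

\paragraph{Arbitrary weights.}
Set $n=d+1$ and append to $x$ a constant coordinate equal to $1$. After merging neurons that have the same hyperplane, \eqref{eq:wide} becomes the restriction of an equation on $\R^n$ of the form
\begin{equation}
\label{eq:hom}
\dot\xi=V(\xi)=M_0\xi+\sum_i a_i(\ell_i\xi)_+,
\end{equation}
where the $\ell_i$ are nonzero, pairwise non-proportional linear forms. Up to Proposition \ref{prop:cert}, $V$ and $\Phi_t$ refer to \eqref{eq:hom}. The finitely many matrices $M_0+\sum_{i\in S}a_i\ell_i$ are called {\it cell matrices}.

Uniform bounds on the number of mode changes of a Lipschitz piecewise affine system are due to Shen \cite{shen}. We include a proof of the version we need.

\begin{lemma}
\label{lem:zeno}
There are $h_0\in(0,1]$ and $N_*$, depending only on $V$, such that for $h\le h_0$ the trajectory of any regular point has at most $N_*$ crossings in $[0,h]$.
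\end{lemma}

\begin{proof}
We find by induction a bound $N_j$ for the number of crossings in an interval $I\subset[0,h]$ in which at most $j$ distinct hyperplanes are crossed. Take $N_0=0$. For $j\ge1$, let $J\neq\emptyset$ index the hyperplanes crossed in $I$, and put $g(t)=(\ell_i\xi(t))_{i\in J}$.

Fix $t_0\in I$ and a cell matrix $M$ that is correct in $I$ for all neurons outside $J$. Then $|\dot\xi-M\xi|\le C|g|$ in $I$, where $C$ denotes constants depending only on $V$. Let
\[
\gamma_k=\big(\ell_iM^k\xi(t_0)/k!\big)_{i\in J},\qquad \mu(s)=\max_{0\le k<n}|\gamma_k|_\infty s^k .
\]
By the Cayley--Hamilton theorem, $\sum_{k\ge n}|\gamma_k|_\infty s^k\le Cs\mu(s)$ for $s\le1$. Duhamel's formula and Gr\"onwall's lemma then give, with $s=|t-t_0|$,
\[
\Big|g(t)-\sum_{k<n}\gamma_k(t-t_0)^k\Big|_\infty\le Cs\mu(s)\le\mu(s)/4,
\]
provided $h_0$ is small. In particular $\mu\not\equiv0$, unless $I$ is a point.

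For two nonzero terms $|\gamma_k|_\infty s^k$, the values of $s$ at which their ratio lies in $[1/(2n),2n]$ form a window $[s',s'']$ with $s''\le4n^2s'$. There are at most $n^2$ windows. On each complementary interval one term is more than twice the sum of the others, so one fixed component of $g$ has no zero there. Hence at most $2(n^2+1)N_{j-1}$ crossing times $t\ne t_0$ have $|t-t_0|$ outside the windows. It follows that there is an integer $K$, depending only on $n$ and $N_{j-1}$, with the following property: a sequence of crossing times whose distances to $t_0$ are positive and at least halve at each step has at most $K$ terms.

Suppose that $I$ contains more than $4^K$ crossing times. Divide their convex hull into four equal parts, keep the times in the most populated part, and repeat. This gives nondegenerate hulls $I_0\supset\dots\supset I_K$ with $|I_{l+1}|\le|I_l|/4$. For $t_0\in I_K$, the endpoints of the $I_l$ farthest from $t_0$ form a sequence as above with $K+1$ terms, a contradiction. So we may take $N_j=4^K$.
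\end{proof}

Next we describe the functions that a narrow NODE can evaluate. We call $F:\R^p\to\R^q$ {\it computable at cost $c$} if some element of $\cG_c(\R^c)$ satisfies
\[
(\eta,u,0)\longmapsto(\eta,u+F(\eta),0)\qquad\text{for all }\eta\in\R^p,\ u\in\R^q .
\]
The cost counts coordinates and neurons, but not switches. Constants in $O(\cdot)$ are absolute.

Computable functions are continuous. A linear combination of any number of functions of cost $c\ge2$ has cost $c$: compose the maps or their inverses, conjugated by dilations of $u$. A composition $G\circ F$ of two such functions has cost $O(c)$: write $F(\eta)$ into unused coordinates, apply $G$, and subtract $F(\eta)$ again. This way of clearing the workspace is due to Bennett \cite{bennett}.

Fix $h\le h_0$. A {\it cascade} with input $\eta$ is a list of vector-valued functions $v_1,\dots,v_l$ on $[0,h]$ with the following two properties.
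\begin{itemize}
\item The derivative $\dot v_j$ is a linear function of $v_1,\dots,v_j$, plus neurons whose arguments are linear forms in $v_1,\dots,v_{j-1}$.
\item The value $v_j(0)$ is a linear function of $\eta$ and of $v_1(h),\dots,v_{j-1}(h)$.
\end{itemize}
Its {\it size} is the total number of coordinates and neurons, including the coordinates of $\eta$. A {\it signal} is a linear function of $(v_1,\dots,v_l)$. If $v$ is a scalar signal, then the constant $v(h)$ and the functions $\int_0^tv_+$ and $\int_t^hv_+$ are signals of a cascade whose size is larger by $O(1)$. A linear equation forced by signals and their positive parts can also be solved with zero terminal value. To do so, solve it forward and subtract a solution of the homogeneous equation.

\begin{lemma}
\label{lem:cascade}
The values at $0$ and at $h$ of a signal of a cascade of size $c$ are computable functions of the input at cost $O(c)$.
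\end{lemma}

\begin{proof}
Reserve coordinates for each $v_j$. Suppose those of $v_1,\dots,v_{j-1}$ hold their initial values. Run their equations for time $h$, add $v_j(0)$ to the coordinates of $v_j$ by a linear shear, and run the same equations backward. Once all initial values are in place, add the desired value to $u$, running the cascade for time $h$ first if necessary. Then undo every operation except this addition.
\end{proof}

A minimum of many functions needs more care, because the update $u\mapsto\min(u,F)$ is not invertible. We use an inclusion--exclusion identity of a kind familiar from the polytope algebra \cite{mcmullen} and from formulas for piecewise linear functions \cite{wangsun}.

\begin{lemma}
\label{lem:min}
If the scalar functions $F_1,\dots,F_r$ are computable at cost $c$, then $\min_iF_i$ is computable at cost $c+2$, for every $r$.
\end{lemma}

\begin{proof}
Call a map of one real variable $u$, depending on the parameter $\eta$, {\it admissible} if it is a composition of maps of the two forms
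\[
u\mapsto u+F(\eta),\quad F\in\operatorname{span}(F_1,\dots,F_r),
\qquad
u\mapsto\alpha u_+-\beta(-u)_+,\quad\alpha,\beta>0 .
\]
The second is the flow map of two neurons. An admissible map $\Lambda$ can therefore be performed and undone in one additional coordinate, so $\Lambda(0)$ is computable at cost $c+2$.

Let $\mu_j=\min_{i\le j}F_i$. We claim that for every admissible $\Lambda$, the function $\Lambda(\mu_j)$ is a signed sum of functions $\Lambda'(0)$ with $\Lambda'$ admissible. This is clear for $j=1$. For $j>1$ and $S\subset\{1,\dots,j-1\}$, put
\[
\Lambda_S(u)=\min(u,F_j)+\sum_{i\in S}(u-F_i).
\]
At each $\eta$ we have $\mu_{j-1}=F_i$ for some $i<j$. Pairing the sets that differ only in this $i$ gives
\[
\sum_S(-1)^{|S|}\Lambda\big(\Lambda_S(\mu_{j-1})\big)=0 .
\]
The term with $S=\emptyset$ is $\Lambda(\mu_j)$. For $S\ne\emptyset$, the map $\Lambda_S$ has the positive slopes $|S|+1$ and $|S|$ and a single break at $F_j$, so it is admissible. The claim follows by induction. Taking $\Lambda$ to be the identity proves the lemma.
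\end{proof}

Along an arc, the input of a neuron has the form $f(t)=\ell e^{tM}\eta$, with $M$ a cell matrix. The vector $(f',\dots,f^{(n)})$ solves a linear equation that depends only on $M$. By considering its largest entry at $t=0$ and decreasing $h_0$, we may assume the following: either $f$ is constant, or some $f^{(q)}$ with $1\le q\le n$ has no zero in $[0,h_0]$. If $f$ is constant we set $q=1$.

A {\it code} of $f$ on a nondegenerate interval $[\alpha,\beta]\subset[0,h]$ is a list of signs $(s_1,\dots,s_q)$, for such a $q$, with $s_kf^{(k)}\ge0$ on $[\alpha,\beta]$ for each $k$. Locating points by the signs of derivatives is the idea of Thom encodings \cite{coste}. The next lemma uses a code to separate what happens before an interval from what happens after it, without access to its endpoints.

\begin{lemma}
\label{lem:code}
Given $\ell$, $M$ and signs $(s_1,\dots,s_q)$ with $q\le n$, there is a cascade of size $O(n)$ with input $\eta$ and signals $y,e^\pm,E^\pm$ such that, for every $\eta$,
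\[
f=y+e^-+e^+,\qquad |e^\pm|\le E^\pm,\qquad s_1y\text{ is nondecreasing}.
\]
If the signs are a code of $f$ on $[\alpha,\beta]$, then $E^-=0$ on $[\alpha,h]$ and $E^+=0$ on $[0,\beta]$. If moreover $f'(\beta)=0$, then $y$ is constant on $[\beta,h]$.
\end{lemma}

\begin{proof}
All derivatives of $f$ are signals of the cascade $e^{tM}\eta$. Start with $y_q=f^{(q)}$ and $e_q^\pm=0$. For $k=q,\dots,1$, let $w_k=-s_k(-s_ky_k)_+$. Put $(w_k^-,w_k^+)=(w_k,0)$ if $k=q$ or $s_k=s_{k+1}$, and $(w_k^-,w_k^+)=(0,w_k)$ otherwise. Define
\[
e_{k-1}^-=-\int_t^h(e_k^-+w_k^-),\qquad e_{k-1}^+=\int_0^t(e_k^++w_k^+),
\]
and $y_{k-1}=f^{(k-1)}-e_{k-1}^--e_{k-1}^+$. Then
\begin{equation}
\label{eq:mono}
\dot y_{k-1}=y_k-w_k=s_k(s_ky_k)_+ .
\end{equation}
The first assertion holds with $y=y_0$, $e^\pm=e_0^\pm$ and
\[
E^-=\int_t^h(|e_1^-|+|w_1^-|),\qquad E^+=\int_0^t(|e_1^+|+|w_1^+|).
\]

Suppose the signs are a code on $[\alpha,\beta]$. We show by downward induction that $e_k^-,w_k^-$ vanish on $[\alpha,h]$ and that $e_k^+,w_k^+$ vanish on $[0,\beta]$. For $k=q$ they all vanish identically. Given the claim for $k+1$, integration gives it for $e_k^\pm$. Thus $s_ky_k=s_kf^{(k)}\ge0$ on $[\alpha,\beta]$. By \eqref{eq:mono}, $s_ky_k$ is nondecreasing if $s_k=s_{k+1}$ and nonincreasing otherwise. So $w_k$ vanishes on $[\alpha,h]$ in the first case and on $[0,\beta]$ in the second, as required.

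Finally let $f'(\beta)=0$. If $f$ is constant, then $y=f$. Otherwise $q\ge2$, and the monotone function $s_1y_1$ is positive somewhere in $[\alpha,\beta)$ and zero at $\beta$. It is then nonpositive on $[\beta,h]$, where \eqref{eq:mono} gives $\dot y=0$.
\end{proof}

Let $\xi(t)$ be the trajectory on $[0,h]$ of a regular point. Cut $[0,h]$ at the crossing times. On each piece and for each $i$, cut also at the zeros of the derivatives of $\ell_i\xi(t)$ of orders $1,\dots,q-1$. By Lemma \ref{lem:zeno} and Rolle's theorem, this gives times $0=\tau_0<\dots<\tau_r=h$, with $r$ bounded in terms of $V$. On the $k$-th {\it arc} $[\tau_{k-1},\tau_k]$ we have
\[
\xi(t)=e^{tM_k}\bar\eta_k,\qquad M_k=M_0+\sum_{i:\,\epsilon_{ik}=1}a_i\ell_i,
\]
where $\epsilon_{ik}$ is the sign of $\ell_i\xi(t)$ inside the arc. Each function $\ell_ie^{tM_k}\bar\eta_k$ has a code on the arc, whose first sign we call $s_{ik}$.

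The {\it pattern} of the trajectory consists of $r$, the signs $\epsilon_{ik}$ and these codes. We say that $\xi(0)$ {\it matches} this pattern. The times $\tau_k$ are not part of the pattern, so the number of patterns is bounded in terms of $V$. If $\ell_i$ is crossed at $\tau_k$, transversality gives
\begin{equation}
\label{eq:cross}
s_{ik}=s_{i,k+1}=\epsilon_{i,k+1}=-\epsilon_{ik}.
\end{equation}
We say that $\ell_i$ {\it turns} at $\tau_k$ if $s_{ik}\ne s_{i,k+1}$. In that case the derivative of the $C^1$ function $\ell_i\xi(t)$ vanishes at $\tau_k$.

\begin{proposition}
\label{prop:cert}
For each pattern there are functions $F:\R^n\to\R^n$ and $\cE:\R^n\to\R$, computable at cost $O(n)$, such that
\[
|F(\xi)-\Phi_h(\xi)|\le\cE(\xi)\qquad\text{for all }\xi\in\R^n,
\]
and $\cE(\xi)=0$ whenever $\xi$ matches the pattern.
\end{proposition}

\begin{proof}
{\it Step 1: a candidate trajectory.} Given vectors $\eta_k$, put $p_k(t)=e^{tM_k}\eta_k$. Let $y_{ik},e_{ik}^\pm,E_{ik}^\pm$ be the signals of Lemma \ref{lem:code} for $\ell_ip_k$ and the code recorded in the pattern. If $\ell_i$ is crossed at $\tau_k$, write $s=s_{ik}$ and define signals $v_k^\pm$ by
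\begin{equation}
\label{eq:v}
\begin{aligned}
\dot v_k^+&=M_{k+1}v_k^++a_i\big(se_{ik}^++(sy_{ik})_+\big),&v_k^+(0)&=0,\\
\dot v_k^-&=M_{k+1}v_k^-+a_i\big(se_{ik}^--(-sy_{ik})_+\big),&v_k^-(h)&=0.
\end{aligned}
\end{equation}
For the other $k<r$, set $v_k^\pm=0$. The two forcing terms add up to $sa_i\ell_ip_k=(M_{k+1}-M_k)p_k$. Hence
\[
p_k+v_k^-+v_k^+=e^{tM_{k+1}}\Theta_k(\eta_k),\qquad\text{where }\Theta_k(\eta_k):=\eta_k+v_k^-(0).
\]
By Lemma \ref{lem:cascade}, $\Theta_k$ is computable at cost $O(n)$.

Suppose that $\eta_k=\bar\eta_k$ for a matching point. At a crossing, $sy_{ik}$ is nondecreasing and vanishes at $\tau_k$. The first forcing term therefore vanishes on $[0,\tau_k]$, and the second on $[\tau_k,h]$. So $v_k^\pm(\tau_k)=0$, which gives $\Theta_k(\bar\eta_k)=\bar\eta_{k+1}$. The same construction, with the signals of arc $k+1$ and with $(M_{k+1},M_k,-a_i)$ in place of $(M_k,M_{k+1},a_i)$, gives a computable $\Theta_k'$ with $\Theta_k'(\bar\eta_{k+1})=\bar\eta_k$.

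Now let $\xi$ be arbitrary. Starting from $(u,u')=(\xi,0)$, perform for $k=1,2,\dots$ the three invertible operations
\[
u'\leftarrow u'+\Theta_k(u),\qquad u\leftarrow u-\Theta_k'(u'),\qquad(u,u')\leftarrow(u',-u).
\]
Define $\eta_k(\xi)$ as the value of $u$ after $k-1$ rounds. It can be read off and the rounds undone, so $\eta_k$ is computable at cost $O(n)$ for every $k$. If $\xi$ matches, then $u'=0$ after each round and $\eta_k(\xi)=\bar\eta_k$. From now on we use these vectors $\eta_k(\xi)$, and we set
\[
z=p_1+\sum_{k<r}v_k^+,\qquad F(\xi)=z(h).
\]
Then $z(0)=\xi$, and $F$ is computable at cost $O(n)$, one summand at a time.

\medskip
{\it Step 2: tests.} For $0\le k\le r$ we define finite families $\cL_k,\cR_k$ of nonnegative signals. We also define larger families $\cL_k^*\supset\cL_k$ and $\cR_k^*\supset\cR_k$, consisting of positive parts of signals.
\begin{enumerate}
\item[(a)] For all $i,k$, put $E_{ik}^-$ in $\cL_{k-1}$ and $E_{ik}^+$ in $\cR_k$.
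\item[(b)] For all $i,k$, put $(-\epsilon_{ik}y_{ik})_+$ in $\cL_{k-1}^*$ if $s_{ik}=\epsilon_{ik}$, and in $\cR_k^*$ otherwise.
\item[(c)] If $\ell_i$ turns at $\tau_k$, put $s_{ik}(y_{ik}(h)-y_{ik})$ in $\cL_k$.
\item[(d)] If $\ell_i$ is crossed at $\tau_k$ and $s=s_{ik}$, put $(-sy_{ik})_+$ in $\cL_k^*$ and $(sy_{ik})_+$ in $\cR_k^*$. Also put
\[
G_k^-=\int_t^h\big(E_{ik}^-+(-sy_{ik})_+\big)\ \text{ in }\cL_k,\qquad
G_k^+=\int_0^t\big(E_{ik}^++(sy_{ik})_+\big)\ \text{ in }\cR_k .
\]
\end{enumerate}
By \eqref{eq:v}, $|v_k^\pm|_\infty\le CG_k^\pm$ for every $\xi$. If $\xi$ matches, Lemma \ref{lem:code} shows that the members of $\cL_k^*$ vanish on $[\tau_k,h]$ and that those of $\cR_k^*$ vanish on $[0,\tau_k]$. The following nonnegative {\it tests} therefore vanish identically for matching $\xi$:
\begin{enumerate}
\item[(i)] $\min(u,u')$ for $u\in\cL_j^*$ and $u'\in\cR_k^*$, where $j\le k$ and at least one of $u\in\cL_j$, $u'\in\cR_k$ holds;
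\item[(ii)] the members of $\cL_0^*$ and of $\cR_r^*$;
\item[(iii)] the absolute values of the coordinates of $p_{k+1}-p_k-v_k^--v_k^+$;
\item[(iv)] $(-\epsilon_{ik}y_{ik}(h))_+$, whenever $\ell_i$ turns at $\tau_k$.
\end{enumerate}
For $u\ge0$ we have $\min(u,w_+)=w_+-(w-u)_+$. Each test is thus a linear combination of at most two positive parts of signals. These belong to a cascade of size $O(n)$ whose input consists of at most two of the $\eta_k$. Consequently, if $\mathcal T(t)$ is the sum of all tests, then $\int_0^h\mathcal T$ is computable at cost $O(n)$.

\medskip
{\it Step 3: if $\mathcal T(t)=0$, then $\dot z(t)=V(z(t))$.} Here $\xi$ is arbitrary, and all signals are evaluated at the given $t$. Let $\alpha$ be the largest $k$ for which $\cR_k$ has a nonzero member, or $0$ if there is none. Let $\beta$ be the smallest $k$ for which $\cL_k$ has a nonzero member, or $r$ if there is none. Tests (i) and (ii) give $\alpha<\beta$, and show that the following families vanish:
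\[
\cL_k^*\ (k\le\alpha),\qquad\cL_k\ (k<\beta),\qquad\cR_k\ (k>\alpha),\qquad\cR_k^*\ (k\ge\beta).
\]
In particular $v_k^-=0$ for $k<\beta$ and $v_k^+=0$ for $k>\alpha$. By (iii) and (a),
\[
p_k=z\quad\text{and}\quad y_{ik}=\ell_iz\qquad\text{for }\alpha<k\le\beta .
\]
Substituting in \eqref{eq:v}, we find $\dot v_k^+=M_{k+1}p_{k+1}-M_kp_k$ for $k\le\alpha$, and $\dot v_k^+=0$ for $k\ge\beta$. If $\alpha<k<\beta$ and $\ell_i$ is crossed at $\tau_k$, then $\dot v_k^+=a_i(s_{ik}\ell_iz)_+$. Hence $\dot z=M_0z+\sum_ia_iu_i$, where, with $g=\ell_iz$,
\begin{equation}
\label{eq:ui}
u_i=\mathbf 1_{\{\epsilon_{i,\alpha+1}=1\}}\,g+\sum_{\substack{\alpha<k<\beta\\ \epsilon_{ik}\ne\epsilon_{i,k+1}}}(s_{ik}g)_+ .
\end{equation}

We must show that $u_i=g_+$, and may assume $g\ne0$. Among the arcs $\alpha+1,\dots,\beta$, call arc $k$ {\it bad} if $\epsilon_{ik}g<0$ and {\it good} otherwise. If $\ell_i$ turns at $\tau_k$ with $\alpha<k<\beta$, then $g=y_{ik}(h)$ by (c), so arc $k$ is good by (iv). Both $s=s_{ik}$ and $\epsilon=\epsilon_{ik}$ are therefore constant along a maximal run of bad arcs. There are two cases.
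\begin{itemize}
\item If $s=\epsilon$, the run cannot end at a crossing of $\ell_i$, by \eqref{eq:cross}, so it contains arc $\beta$. It does not contain arc $\alpha+1$, by (b) and the vanishing of $\cL_\alpha^*$.
\item If $s=-\epsilon$, the run cannot begin at a crossing of $\ell_i$, so it contains arc $\alpha+1$. It does not contain arc $\beta$, by (b) and the vanishing of $\cR_\beta^*$.
\end{itemize}
The good arcs thus form a single nonempty run. In \eqref{eq:ui}, a crossing out of this run contributes $0$, and a crossing into it contributes $|g|$. If arc $\alpha+1$ is good, we get $u_i=g_+$. If it is bad, we get $u_i=-(-g)_++|g|=g_+$.

\medskip
{\it Step 4: the error bound.} Step 3 used only the formulas for $z$ and $\dot z$, the identities $\ell_ip_k=y_{ik}+e_{ik}^-+e_{ik}^+$, the inequalities $|e_{ik}^\pm|\le E_{ik}^\pm$ and $|v_k^\pm|_\infty\le CG_k^\pm$, and the nonnegativity of the members of $\cL_k$ and $\cR_k$. These relations define a polyhedral cone in the finite-dimensional space of signal values. On this cone, $\dot z-V(z)$ and $\mathcal T\ge0$ are continuous, positively homogeneous, piecewise linear functions, and the first vanishes wherever the second does. Divide the cone into finitely many polyhedral cones on which both are linear, and compare the two functions on the generators. This gives a constant $C'$ with
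\[
|\dot z-V(z)|\le C'\mathcal T\qquad\text{for all }t\text{ and }\xi .
\]
Let $K$ be a Lipschitz constant of $V$. By Gr\"onwall's lemma, the proposition holds with $\cE=C'e^{Kh}\int_0^h\mathcal T$.
\end{proof}

We can now prove our main result. From here on, $V$ and $\Phi_t$ refer again to \eqref{eq:wide}, unless stated otherwise.

\begin{theorem}
\label{thm:all}
There is an absolute constant $C_0\in\mathbb N$ with the following property. For all $d$ and $m$, all weights in \eqref{eq:wide} and every $T>0$, there are piecewise constant weights for \eqref{eq:narrow} in dimension $D=C_0d$ whose time-one map $\Psi$ satisfies
\[
\Psi(x,0)=(\Phi_T(x),0)\qquad\text{for all }x\in\Rd .
\]
The number of switches is at most $C_V(1+T)$, where $C_V$ depends only on $V$.
\end{theorem}

\begin{proof}
Let $\hat\Phi_t$ be the flow of \eqref{eq:hom}. Choose $h_0$ valid for both \eqref{eq:hom} and its time reversal, and let $h=T/\lceil T/h_0\rceil$. For each pattern $\omega$, let $F_\omega,\cE_\omega$ be given by Proposition \ref{prop:cert}. Every regular point $\xi$ matches a pattern, so
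\[
\hat\Phi_h(\xi)_j=\min_\omega\big(F_\omega(\xi)_j+\cE_\omega(\xi)\big),\qquad j=1,\dots,n .
\]
Both sides are continuous, so by Lemma \ref{lem:regular} this holds for all $\xi$. By Lemma \ref{lem:min}, $\hat\Phi_h$ is computable at cost $O(n)$, one coordinate at a time. The same is true of $\hat\Phi_{-h}$. These two computations and a rotation give
\[
(\xi,0,0)\mapsto(\xi,\hat\Phi_h(\xi),0)\mapsto(0,\hat\Phi_h(\xi),0)\mapsto(\hat\Phi_h(\xi),0,0).
\]
We repeat this $\lceil T/h_0\rceil$ times. A constant neuron sets $\xi_n=1$ at the beginning and returns it to zero at the end. The number of factors in one repetition is bounded in terms of the patterns, and hence in terms of $V$.
\end{proof}

\paragraph{Generic weights.}
For most networks a simpler construction works without additional state. It rests on the fact that a conjugate $\phi\chi\phi^{-1}$ depends only on the values of $\phi$ on the support of $\chi$. This is a standard device in the theory of homeomorphism groups \cite{epstein}.

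\begin{proposition}
\label{prop:local}
Let $V$ be any Lipschitz field on $\Rd$, with flow $\Phi_t$. Let $k\ge1$, $0<\delta\le R$ and $M>0$. Suppose that for each $c\in B_R$ there is a field $V_c$ with at most $k$ neurons such that $V_c=V$ on $B_\delta(c)$ and $|V|,|V_c|\le M$ on $B_{2R}$. Then there is $\Psi\in\cG_k(\Rd)$, with at most
\begin{equation}
\label{eq:count}
2\Big(\frac{10R}{\delta}\Big)^{d+2}\Big\lceil\frac{80MRT}{\delta^2}\Big\rceil
\end{equation}
factors, such that $\Psi(x)=\Phi_T(x)$ whenever the trajectory of $x$ stays in $B_R$ during $[0,T]$.
\end{proposition}

\begin{proof}
Let $\gamma=\delta^2/(40R)$ and $t\le\gamma/(2M)$. It suffices to represent $\phi=\Phi_t$ on $B_R$ with $2(10R/\delta)^{d+2}$ factors. For $\delta/2\le r\le R$ and a unit vector $u$, put
\[
\rho=r-4\gamma\ge r/2,\qquad\chi_u(x)=x-\tfrac12(u\cdot x-\rho)_+u .
\]
This is the flow map of one neuron. If it moves $x$ by a distance $s$, it decreases $|x|^2$ by $2s\rho+3s^2\ge sr$. In particular it maps $B_r$ into itself. Let $\phi_u$ be the time-$t$ map of $V_{ru}$. We claim that
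\begin{equation}
\label{eq:peel}
\phi=(\phi_u\circ\chi_u^{-1}\circ\phi_u^{-1})\circ\phi\circ\chi_u\qquad\text{on }B_r .
\end{equation}
On the cap $\{x\in B_r:u\cdot x\ge\rho-\gamma\}$ we have $|x-ru|^2\le10r\gamma\le\delta^2/4$. Trajectories from the cap stay in $B_\delta(ru)$ for time $t$, so $\phi=\phi_u$ there. Since $\chi_u$ maps the cap into itself, \eqref{eq:peel} holds on the cap. Any other $x\in B_r$ is fixed by $\chi_u$. The point $\phi_u^{-1}(\phi(x))$ is within $2Mt\le\gamma$ of $x$, so it is fixed by $\chi_u^{-1}$. This proves \eqref{eq:peel}.

By a volume argument, there is a set $U$ of at most $(10R/\delta)^d$ unit vectors such that every unit vector $v$ has $u\cdot v\ge1-\gamma/R$ for some $u\in U$. Apply the maps $\chi_u$, $u\in U$, in succession to a point of $B_r$, and let $x'$ be the result. If $|x'|>r-\gamma$, the total distance travelled is at most $2\gamma$. A step of length $s$ made by $\chi_u$ ends in $\{u\cdot x\le\rho+s\}$. So $u\cdot x'\le\rho+2\gamma=r-2\gamma$ for every $u\in U$, contradicting the choice of $U$. Hence $x'\in B_{r-\gamma}$.

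Repeated use of \eqref{eq:peel} thus expresses $\phi$ on $B_r$ through $\phi$ on $B_{r-\gamma}$ and $4|U|$ further factors. Starting from $r=R$, after at most $R/\gamma$ rounds we reach $B_{\delta/2}$, where $\phi$ is the flow map of $V_0$. The total number of factors is at most $4|U|R/\gamma+1\le2(10R/\delta)^{d+2}$.
\end{proof}

Write the field \eqref{eq:wide} as $\sum_{i=1}^{md}a_i\ell_i(x)_+$, with $\ell_i(x)=w_i\cdot x+\beta_i$. We say that it is in {\it general position} if, at each point, the vectors $w_i$ of those $\ell_i$ that vanish there are linearly independent. This holds for all weights outside a proper algebraic subset.

\begin{theorem}
\label{thm:two}
Let \eqref{eq:wide} be in general position. For every $T>0$ and every compact set $\Omega\subset\Rd$, there is $\Psi\in\cG_{2d}(\Rd)$ with $\Psi=\Phi_T$ on $\Omega$. Its number of switches is bounded by \eqref{eq:count}, where $B_R$ contains the trajectories from $\Omega$ and $\delta,M$ depend only on $V$ and $R$. In particular, $\Phi_T$ is represented exactly on $\Omega$ by \eqref{eq:narrow} with $D=2d$.
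\end{theorem}

\begin{proof}
By Proposition \ref{prop:local} and compactness, it suffices to write $V$ with $2d$ neurons near each point $c$. After relabelling, we have near $c$
\[
V=L+\sum_{i=1}^ka_i(\ell_i)_+,
\]
where $L$ is affine, $k\le d$, and $\ell_1,\dots,\ell_k$ vanish at $c$. There are three cases.
\begin{itemize}
\item If $k<d$, write $L$ near $c$ as a combination of the $d+1$ functions $(1)_+$ and $(x_j-c_j+1)_+$.
\item If $k=d$ and $L(c)\ne0$, choose a basis in which all coordinates of $L(c)$ are positive. Near $c$, each coordinate of $L$ equals its positive part, so $L$ is a sum of $d$ neurons.
\item If $k=d$ and $L(c)=0$, then $L$ is a linear function of $\ell_1,\dots,\ell_d$. So $V$ is a combination of the $2d$ functions $(\pm\ell_i)_+$.
\end{itemize}
For the last assertion, append $d$ idle coordinates.
\end{proof}

\paragraph{Necessity of additional width.}
Let $d\ge2$. We work in the field of meromorphic germs at a point of $\C^d$. We use the following consequence of Ax's theorem \cite[Theorem 3]{ax}: if holomorphic germs $f_1,\dots,f_l$ are linearly independent over $\Q$ modulo constants, then
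\begin{equation}
\label{eq:ax}
\operatorname{trdeg}_\C\C(f_1,\dots,f_l,e^{f_1},\dots,e^{f_l})\ge l+\operatorname{rank}(\partial f_i/\partial x_j).
\end{equation}
We organize the argument by means of a predimension, as in Zilber's work on exponential fields \cite{zilber}.

Consider finite-dimensional $\Q$-vector spaces $X$ of holomorphic germs modulo constants that contain $X_0=\operatorname{span}_\Q(x_1,\dots,x_d)$. Let $k(X)$ be the field of germs algebraic over $\C(f,e^f:f\in X)$, and put
\[
\Delta(X)=\operatorname{trdeg}_\C k(X)-\dim X-d .
\]
By \eqref{eq:ax}, $\Delta\ge0$. We call $X$ {\it tight} if $\Delta(X)=0$. The space $X_0$ is tight. Submodularity of transcendence degree gives
\[
\Delta(X+X')+\Delta(X\cap X')\le\Delta(X)+\Delta(X'),
\]
so sums and intersections of tight spaces are tight.

Call $X$ {\it reachable} if there is a chain $X_0\subset X_1\subset\dots\subset X_l=X$ of tight spaces with $\dim X_{j+1}/X_j\le d-1$. Sums of reachable spaces are reachable. The union $\cN$ of the fields $k(X)$ over reachable $X$ is therefore a field.

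\begin{lemma}
\label{lem:closed}
If $f\in\cN$ is holomorphic, then $f$ belongs to a reachable space, and in particular $e^f\in\cN$. Moreover, suppose that a holomorphic germ $\theta$ satisfies
\begin{equation}
\label{eq:short}
\sum_{j=1}^lP_j(\theta)e^{\mu_j\theta}=0,
\end{equation}
where $1\le l\le d$, the $\mu_j\in\C$ are distinct, and the $P_j\in\cN[t]$ are nonzero. Then $\theta\in\cN$.
\end{lemma}

\begin{proof}
Let $X$ be reachable and $f\in k(X)\setminus X$. Passing to $X+\Q f$ raises the dimension by one and the transcendence degree by at most one. The new space is therefore tight, and it is reachable because $d\ge2$.

For the second assertion, choose a reachable $X$ such that $k(X)$ contains the coefficients of the $P_j$, and assume $\theta\notin k(X)$. Then $l\ge2$. Let $\nu_1,\dots,\nu_r$ be a $\mathbb Z$-basis of the group generated by the $\mu_j-\mu_1$, so that $1\le r\le d-1$. The space $X'=X+\operatorname{span}_\Q(\nu_1\theta,\dots,\nu_r\theta)$ satisfies $\dim X'/X=r$. After division by $e^{\mu_1\theta}$, equation \eqref{eq:short} is a nontrivial algebraic relation over $k(X)$ among the $r+1$ germs $\theta,e^{\nu_1\theta},\dots,e^{\nu_r\theta}$. Hence $\Delta(X')\le0$. So $X'$ is reachable, and $\theta\in k(X')$.
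\end{proof}

\begin{lemma}
\label{lem:long}
Let $\lambda_1,\dots,\lambda_d\in\C$ be linearly independent over $\Q$, and let $y_1,\dots,y_d$ be affine coordinates on $\C^d$. A holomorphic germ $\tau$ satisfying
\begin{equation}
\label{eq:long}
\sum_{j=1}^dy_je^{\lambda_j\tau}=1
\end{equation}
does not belong to $\cN$.
\end{lemma}

\begin{proof}
Put $z_j=e^{\lambda_j\tau}$. Differentiating \eqref{eq:long} shows that $\nabla_y\tau$ is a nonzero multiple of $(z_1,\dots,z_d)$. Thus $\tau$ is not constant, and since $\lambda_1\ne\lambda_2$ it is not affine. The space $Z=X_0+\operatorname{span}_\Q(\lambda_1\tau,\dots,\lambda_d\tau)$ therefore satisfies $\dim Z/X_0=d$. It is tight because of the relation \eqref{eq:long}. So $\tau,z_1,\dots,z_d$ have transcendence degree exactly $d$ over $k_0=k(X_0)$. Their ideal of relations in $k_0[t,\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]$ is a prime ideal of height one, and it is generated by the irreducible element $1-\sum_jy_j\zeta_j$.

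Suppose $\tau\in\cN$. By Lemma \ref{lem:closed}, $Z$ lies in a reachable space. Intersecting the chain of that space with $Z$ gives a chain of tight spaces from $X_0$ to $Z$, with steps of dimension at most $d-1$. Hence some tight space lies strictly between $X_0$ and $Z$. It has the form
\[
X_0+\operatorname{span}_\Q\big((q_1\cdot\lambda)\tau,\dots,(q_r\cdot\lambda)\tau\big),\qquad1\le r<d,
\]
with linearly independent $q_i\in\mathbb Z^d$. Its tightness gives a nonzero relation $P(t,\zeta^{q_1},\dots,\zeta^{q_r})$ in the ideal above.

Choose a nonzero $p\in\mathbb Z^d$ orthogonal to all $q_i$. The relation is invariant under the substitution $\zeta_j\mapsto c^{p_j}\zeta_j$. It is therefore divisible by $1-\sum_jc^{p_j}y_j\zeta_j$ for every $c>0$. These are infinitely many non-associate primes, which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:no}
Let $d,m\ge2$, and let the entries of the weights in \eqref{eq:wide} be algebraically independent over $\Q$, as they are for almost every choice. There is a point $x_*$ such that, for all sufficiently small $T>0$ and for almost all $T>0$, no element of $\cG_d(\Rd)$ agrees with $\Phi_T$ on a neighborhood of $x_*$.
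\end{theorem}

\begin{proof}
{\it Step 1: a crossing of the wide NODE.} Take a direction orthogonal to exactly one $w_i$. After reversing it if necessary, at least $d$ of the other $md-1$ normals are positive on it. Perturbing the direction and moving far along it, we find a point where at least $d+1$ neurons are active.

Choose a cell with the largest number of active neurons, and one of its facets. Across this facet a single neuron $a\,\ell_+$, with $\ell=w\cdot x+\beta$, becomes inactive. On the inactive side, $V=Mx+c$ is the sum of at least $d$ other neurons. The polynomial map from the weights to $(M,c,a,w,\beta)$ is onto, so the entries of this tuple are also algebraically independent over $\Q$. In particular:
\begin{itemize}
\item the eigenvalues $\lambda_1,\dots,\lambda_d$ of $M$ are linearly independent over $\Q$;
\item $w$ annihilates no eigenvector of $M$, and $w\cdot a\ne0$;
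\item $\ell(x_e)\ne0$ at the equilibrium $x_e=-M^{-1}c$.
\end{itemize}
Diagonalizing $M$ gives complex affine coordinates $y_j$ with
\[
\ell\big(x_e+e^{tM}(x-x_e)\big)=\ell(x_e)\Big(1-\sum_{j=1}^dy_j(x)e^{\lambda_jt}\Big).
\]
The form $\sum_j\lambda_jy_j$ does not vanish identically on $\{\sum_jy_j=1\}$. So $V$ is transversal to an open piece $\Gamma$ of the facet. Near $\Gamma$, the signed time $\tau(x)$ at which a point of the inactive side reaches $\Gamma$ is analytic and solves \eqref{eq:long}.

Each set $\Phi_{-T}(Y)$ is null. By Fubini's theorem, the trajectory of almost every point meets $Y$ in a null set of times. The trajectories through $\Gamma$ fill an open set, so we can choose $x_*\in\Gamma$ with $\Phi_T(x_*)\notin Y$ for almost all $T$. By transversality this also holds for all small $T>0$. Fix such a $T$.

\medskip
{\it Step 2: reduction to this crossing.} Suppose that $\Psi\in\cG_d(\Rd)$ agrees with $\Phi_T$ near $x_*$. For small $|s|$, the map $\Phi_s$ agrees near $\Phi_T(x_*)$ with an invertible affine map $\Lambda$. Since $\Phi_s$ and $\Phi_T$ commute,
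\[
\Phi_s=\Psi^{-1}\circ\Lambda\circ\Psi\qquad\text{near }x_* .
\]
Choose the sign of $s$ so that the points of the inactive side close to $x_*$ cross $\Gamma$ between times $0$ and $s$. On this open set, \eqref{eq:jac} gives
\begin{equation}
\label{eq:tau}
\log\det D(\Psi^{-1}\circ\Lambda\circ\Psi)=s(\operatorname{tr}M+w\cdot a)-(w\cdot a)\tau .
\end{equation}
By Lemma \ref{lem:regular}, this open set contains a point whose successive images are regular for all the factors of $\Psi$ and $\Psi^{-1}$. We take germs at that point.

\medskip
{\it Step 3: the crossings of the narrow NODE.} We claim that the initial position and the duration of every arc of these factors lie in $\cN$. The first position is $x$. Suppose that an arc starts at a position in $\cN^d$. For a narrow field, $u=Wx+b\in\Rd$ satisfies $\dot u=WA\Sigma(u)$. Along the arc this is a homogeneous linear equation in $d$ unknowns. Each coordinate of $u$ is therefore an exponential polynomial with at most $d$ exponents and with coefficients in $\cN$.

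If the arc ends at a crossing, its duration is a root of one of these coordinates, which is not identically zero by transversality. The duration then lies in $\cN$ by Lemma \ref{lem:closed}. Otherwise the arc is the last one of its factor, and its duration is a constant minus earlier durations. In both cases the endpoint lies in $\cN^d$, because $\cN$ is closed under exponentials. The map $\Lambda$ also preserves $\cN^d$, so the claim follows by induction.

By \eqref{eq:jac}, the left side of \eqref{eq:tau} lies in $\cN$. Hence $\tau\in\cN$, contradicting Lemma \ref{lem:long}.
\end{proof}

The weights on $[0,1]$ with a given bound on their size and on their number of switches form a compact family. Theorem \ref{thm:no} therefore shows that in the setting of \cite{elamvazhuthi}, with $D=d$ and bounded weights, the number of switches must generically diverge as the error tends to zero, whatever switching scheme is used. By Theorem \ref{thm:two} it stays bounded once the width is doubled. The least number of neurons that generically suffices on compact sets thus lies between $d+1$ and $2d$. We do not know its exact value, nor whether Theorem \ref{thm:all} extends to velocity fields with several hidden layers.

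\end{document}
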